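\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bG}{\mathbf{G}}

\begin{document}

\title[Picard iteration for Isaacs equations]{The critical horizon of the Picard iteration for Isaacs equations with linearly growing drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K58, 49L12, 65M12, 91A15}
\keywords{Cauchy problem, Isaacs equation, Picard iteration, unbounded coefficients, sharp constant}

\begin{abstract}
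We study the Picard iteration for nondegenerate semilinear Cauchy problems on $\R^N\times[0,T]$, among them Isaacs equations. The Lipschitz constant of the Hamiltonian may grow like $B|x|$ in the gradient and linearly in the unknown, and the data may grow exponentially. When the diffusion matrix is the identity, the worst geometric rate of the iteration on compact sets is exactly $BT/\tau$, where
\[
\tau=\tfrac1{\sqrt2}\arctan\sqrt2+\tfrac12\log3=1.2248\ldots
\]
The iteration converges if $BT<\tau$. Whenever $BT>\tau$, it diverges for some Bellman equation with smooth coefficients and a smooth bounded solution. The upper bound extends, with a factor depending on the diffusion, to bounded, Lipschitz, uniformly elliptic diffusion matrices. For linear equations it holds with a strictly larger constant in place of $\tau$.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the simplest method of solving the Cauchy problem
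\begin{equation}\label{cauchy}
\begin{cases}
u_t+\tfrac12\Tr(a(x,t)D_x^2u)+H(D_xu,u,x,t)=0, & (x,t)\in\R^N\times[0,T),\\
u(x,T)=\beta(x), & x\in\R^N.
\end{cases}
\end{equation}
One inserts a guess $v$ into $H$, calls the solution of the resulting linear problem $\cT v$, and repeats. The main example is the Isaacs equation of a stochastic game with compact control sets $D$ and $\Gamma$, in which
\begin{equation}\label{isaacs}
H(p,u,x,t)=\max_{\delta\in D}\min_{\eta\in\Gamma}\bigl(i(x,t,\delta,\eta)\cdot p+h(x,t,\delta,\eta)u+f(x,t,\delta,\eta)\bigr).
\end{equation}

Zawisza \cite[Proposition 2.1]{Z} proved that $\cT$ is a contraction on every time horizon if $H$ is globally Lipschitz in $(p,u)$. He used a variant of a norm of Becherer and Schweizer \cite{BS}, and he pointed to the numerical value of this construction. He also obtained classical solutions when $i$ and $h$ grow linearly in $x$ and the data grow exponentially \cite[Theorem 3.3]{Z}. This class contains the mean reverting models common in finance. For it, however, the iteration is replaced by truncation and compactness. We ask whether the iteration itself still converges there.

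The answer depends on the horizon, through the constant
\begin{equation}\label{tau}
\tau:=\frac{\arctan\sqrt2}{\sqrt2}+\frac{\log3}{2}=1.2248\ldots
\end{equation}
Suppose that $a=I$, $|i|\le B|x|+K$, $|h|\le K(1+|x|)$, and that $f$ and $\beta$ grow at most exponentially. We show that on compact sets the increments of the iteration and their gradients are $O(\rho^n)$ for every $\rho>BT/\tau$ (Theorem \ref{upper} and Corollary \ref{corI}). The number $BT/\tau$ cannot be lowered, for any $B$, $T$ and $N$ (Theorem \ref{lower}). In particular, for $BT>\tau$ the iterates can be unbounded at a point, although the equation has a smooth bounded solution. The borderline case $BT=\tau$ is left open.

No linear equation comes close to this rate. For such equations $\tau$ can be replaced by a larger constant, numerically about $1.35$ (Proposition \ref{linear}). Our examples consist of an Ornstein--Uhlenbeck drift and a term $c(x,t)|u-\psi(x,t)|$ with smooth, rapidly decreasing $c$ and $\psi$. The drift amplifies errors which oscillate as functions of the iteration number, and the most amplified frequency changes with time. A linear equation cannot move an error from one frequency to another. The absolute value can, because it creates higher harmonics.

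Most earlier work is phrased in terms of backward stochastic equations. For Lipschitz generators the iteration goes back to Pardoux and Peng \cite{PP}. Hutzenthaler, Kruse and Nguyen \cite{HKN} showed that it then converges at least square-root factorially fast. Unbounded Lipschitz coefficients were treated by El Karoui and Huang \cite{EH} and by Bender and Kohlmann \cite{BK}. In our setting their weights require an exponential moment of $B^2\int_0^T|X_s|^2ds$, where $X$ is the driftless diffusion, and so they apply when $BT$ is small. Delbaen and Tang \cite{DT} studied spectral radii of related stochastic integral operators under BMO conditions. Angiuli and Lunardi \cite{AL} allow unbounded coefficients in the linear part of the equation, where they are not iterated. Chassagneux et al.\ \cite{CCFZ} observed numerically that a discretized Picard algorithm can fail for large Lipschitz constants. We know of no earlier determination of the rate, or of the critical horizon, for linearly growing coefficients.

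Several of our tools are classical. These are energy estimates with Gaussian weights, as in Aronson \cite{Ar}, Kato's inequality \cite{Ka}, Mehler's formula and the condensation of singularities. That a nonlinear feedback loop can be unstable when the corresponding linear loops are stable is known from the counterexamples to Aizerman's conjecture; see Fitts \cite{Fi}.

In Section 2 we prove the upper bounds for general Hamiltonians. In Section 3 we apply them to the Isaacs equation and construct the examples.

\section{General results}

We write $|p|_a:=(p\cdot a(x,t)p)^{1/2}$. The letters $C$ and $\gamma$ denote positive constants which may change from line to line.

\begin{as}\label{as1}
There are constants $B\ge0$ and $K,\mu,\Lambda>0$ for which the following conditions hold.
\begin{itemize}
\item[{\bf A1)}] We have $a=\sigma\sigma^T$, where $\sigma$ is bounded, Lipschitz on compact sets, and Lipschitz in $x$ uniformly in $t$. Moreover, $\mu|p|^2\le|p|_a^2\le\Lambda|p|^2$.
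\item[{\bf A2)}] The function $\beta$ is continuous and $|\beta(x)|\le Ke^{K|x|}$.
\item[{\bf A3)}] The function $H$ is H\"older continuous on compact sets, it satisfies $|H(0,0,x,t)|\le Ke^{K|x|}$, and
\[
|H(p,u,x,t)-H(\bar p,\bar u,x,t)|\le(B|x|+K)|p-\bar p|_a+K(1+|x|)|u-\bar u|.
\]
\end{itemize}
\end{as}

Under A1 the operator $\partial_t+\frac12\Tr(aD_x^2)$ has a fundamental solution $g(x,t,y,s)$, and
\begin{equation}\label{gauss}
|g|+\sqrt{s-t}\,|D_xg|\le C(s-t)^{-N/2}e^{-\gamma|x-y|^2/(s-t)};
\end{equation}
see \cite[Chapter 6, Theorem 4.5]{Fr}. As in \cite{Z}, put
\begin{multline*}
\cT v(x,t):=\int_{\R^N}g(x,t,y,T)\beta(y)\,dy\\
+\int_t^T\!\!\int_{\R^N}g(x,t,y,s)H(D_xv(y,s),v(y,s),y,s)\,dy\,ds.
\end{multline*}
Let $\mathcal X$ consist of the continuous functions $v$ on $\R^N\times[0,T]$ such that $D_xv$ is continuous for $t<T$ and $|v|+\sqrt{T-t}\,|D_xv|\le Ce^{C|x|}$ for some $C$. By \eqref{gauss}, $\cT$ maps $\mathcal X$ into itself. For $v,\bar v\in\mathcal X$ we define the rate
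\[
\varrho(v,\bar v):=\sup_{R>0}\,\limsup_{n\to\infty}\|\cT^nv-\cT^n\bar v\|_R^{1/n},
\]
where $\|w\|_R$ is the supremum of $|w|+|D_xw|$ over $|x|\le R$, $0\le t<T$.

The constant \eqref{tau} enters through the function
\[
\Theta(Q):=\min_{0<s\le1}\Bigl((1+s)Q^2+\frac1s\Bigr)=
\begin{cases}2Q^2+1,&0\le Q\le1,\\ Q^2+2Q,&Q\ge1.\end{cases}
\]
Indeed, $\int_0^\infty dQ/\Theta(Q)=\tau$. So the solution of $Q'=\Theta(Q)$, $Q(0)=0$, blows up at time $\tau$.

\begin{thm}\label{upper}
Under Assumption \ref{as1},
\[
\varrho(v,\bar v)\le\sqrt\Lambda\,BT/\tau\qquad\text{for all }v,\bar v\in\mathcal X.
\]
If $\sqrt\Lambda\,BT<\tau$, then $\cT^nv$ converges to a solution
$u\in\mathcal C^{2,1}(\R^N\times[0,T))\cap\mathcal C(\R^N\times[0,T])$ of \eqref{cauchy} which does not depend on $v$, and $\limsup_n\|\cT^nv-u\|_R^{1/n}\le\sqrt\Lambda\,BT/\tau$ for every $R$.
\end{thm}

\begin{proof}
Replace $t$ by $T-t$, and put $w_n:=\cT^{n+1}v-\cT^{n+1}\bar v$ for $n\ge0$. By \eqref{gauss}, $|w_n|+|D_xw_n|\le C_ne^{C_n|x|}$. For $n\ge1$, the function $w_n$ belongs locally to $W^{2,1}_p$ for all $p<\infty$, and
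\begin{equation}\label{rec}
\begin{gathered}
\partial_tw_n=\tfrac12\Tr(aD_x^2w_n)+F_n,\qquad w_n(\cdot,0)=0,\\
|F_n|\le(B|x|+K)|D_xw_{n-1}|_a+K(1+|x|)|w_{n-1}|.
\end{gathered}
\end{equation}
Fix $r>0$ with $r\sqrt\Lambda\,BT<\tau$ and set $z_n:=r^nw_n$. For the first assertion we must show that $\|z_n\|_R$ is bounded in $n$.

Choose $B_1>rB$ and $t_0>0$ with $\sqrt\Lambda\,B_1T+t_0<\tau$. With $Q$ as above, put
\[
q(t):=\frac{B_1}{\sqrt\Lambda}\,Q\bigl(\sqrt\Lambda\,B_1t+t_0\bigr),\qquad
s(t):=\min\Bigl\{1,\frac{B_1}{\sqrt\Lambda\,q(t)}\Bigr\}.
\]
Both functions are bounded and bounded away from zero on $[0,T]$, and
\[
q'=(1+s)\Lambda q^2+B_1^2/s.
\]
We can therefore fix $\eps>0$ such that $s-4\eps$ is bounded away from zero and
\begin{equation}\label{slack}
-q'+(1+s)\Lambda q^2+\frac{r^2B^2}{s-4\eps}\le-\gamma<0\quad\text{on }[0,T].
\end{equation}

Let $\Phi:=\frac12q(t)|x|^2+Mt$, where $M\ge0$ will be chosen later. Write $\langle\varphi\rangle:=\int_{\R^N}\varphi e^{-2\Phi}dx$ and
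\[
X_n:=\langle|D_xz_n|_a^2\rangle,\qquad Y_n:=\langle|D_x\Phi|_a^2z_n^2\rangle,\qquad L_n:=\langle(1+|x|)z_n^2\rangle.
\]
The constants below do not depend on $n$ or $M$. The exponential bounds on $w_n$ justify all integrations by parts.

Since $|\operatorname{div}(aD_x\Phi)|\le C(1+|x|)$, one integration by parts gives
\begin{equation}\label{cross}
\bigl|\langle z_n\,aD_x\Phi\cdot D_xz_n\rangle-Y_n\bigr|\le CL_n.
\end{equation}
Expanding $\langle|D_xz_n-z_nD_x\Phi|_a^2\rangle\ge0$, we deduce that
\begin{equation}\label{hardy}
X_n\ge Y_n-CL_n.
\end{equation}
Now write the operator in \eqref{rec} in divergence form, which adds a bounded drift, and test the equation with $z_ne^{-2\Phi}$. Using \eqref{cross}, we get
\[
\tfrac12\tfrac{d}{dt}\langle z_n^2\rangle\le-\langle\Phi_tz_n^2\rangle-(\tfrac12-\eps)X_n+Y_n+CL_n+\langle z_nr^nF_n\rangle.
\]
By Young's inequality,
\[
\langle z_nr^nF_n\rangle\le\frac{s-4\eps}{2}X_{n-1}+\frac{r^2B^2}{2(s-4\eps)}\langle|x|^2z_n^2\rangle+C(L_n+L_{n-1}).
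\]

Sum these inequalities over $1\le n\le n_0$. The quantities $X_0$ and $L_0$ are bounded. Each of the other $X_n$ appears with a coefficient at most $-\eps-\frac12(1-s)$. We apply \eqref{hardy} to the part $-\frac12(1-s)X_n$, and then use $Y_n\le\Lambda q^2\langle|x|^2z_n^2\rangle$ and \eqref{slack}. This yields
\[
\sum_{n=1}^{n_0}\Bigl(\tfrac12\tfrac{d}{dt}\langle z_n^2\rangle+\eps X_n\Bigr)
\le C+\sum_{n=1}^{n_0}\Bigl\langle\bigl(-\tfrac\gamma2|x|^2+C(1+|x|)-M\bigr)z_n^2\Bigr\rangle.
\]
For large $M$ the last sum is nonpositive. Hence the sequence $(z_n,D_xz_n)$ is bounded in $L^2_{loc}(\R^N\times[0,T])$.

Suppose that it is bounded in $L^p_{loc}$ for some $p\ge2$. By \eqref{rec} and the local $L^p$ estimates for problems with zero initial data \cite[Chapter IV, \S\S9--10]{LSU}, the sequence $z_n$, $n\ge1$, is locally bounded in $W^{2,1}_p$. The embedding theorem \cite[Chapter II, Lemma 3.3]{LSU} then lowers $1/p$ by a fixed amount, and it gives uniform local bounds once $p>N+2$. After finitely many steps we obtain $\sup_n\|z_n\|_R<\infty$.

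Finally, let $\sqrt\Lambda\,BT<\tau$. Taking $\bar v=\cT v$, we see that $\cT^nv$ converges to some $u$ at the stated rate. The first assertion also shows that $u$ does not depend on $v$. The limit is continuous and equals $\beta$ at the terminal time. By interior $L^p$ estimates it is a strong solution of \eqref{cauchy} with a locally H\"older gradient. Schauder's estimates show that it is classical.
\end{proof}

If the Lipschitz constant of $H$ in $p$ is $o(|x|)$, then $B$ can be taken arbitrarily small. The iteration then converges on every horizon, faster than any geometric sequence.

For linear equations the bound can be improved. Put
\[
\tau_0:=\min_{0\le\xi\le1}\int_0^\infty\frac{dQ}{Q^2+2\xi Q+1-\xi^2}.
\]
The minimum is attained, by Fatou's lemma. The maximum of the denominator over $\xi$ is $\Theta(Q)$, and it is attained only at $\xi=\min\{Q,1\}$. No single $\xi$ is optimal for all $Q$, so $\tau_0>\tau$.

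\begin{prop}\label{linear}
Let Assumption \ref{as1} hold with $H=b(x,t)\cdot p+h(x,t)u+f(x,t)$. Then $\varrho(v,\bar v)\le\sqrt\Lambda\,BT/\tau_0$ for all $v,\bar v\in\mathcal X$.
\end{prop}

\begin{proof}
We keep the notation of \eqref{rec}, and we may assume that $B>0$. In the recursion for $w_n$, $n\ge2$, multiply $b$ and $h$ by a compactly supported cut-off with values in $[0,1]$. When the cut-off is removed, each $w_n$ and $D_xw_n$ converges to the original one. So it suffices to find bounds which do not depend on the cut-off.

With the cut-off in place, \eqref{gauss} gives $|w_n|+|D_xw_n|\le C^n(n!)^{-1/2}e^{C|x|}$. Hence $W:=\sum_{n\ge1}\lambda^{n-1}w_n$ converges for all $\lambda\in\mathbb C$, grows at most exponentially, vanishes at $t=0$, and solves
\[
W_t=\tfrac12\Tr(aD_x^2W)+\lambda(b\cdot D_xW+hW)+F_1.
\]
Let $|\lambda|=r$, where $r\sqrt\Lambda\,BT<\tau_0$, and put $\xi:=|\re\lambda|/r$. Define $Z:=(1+|W|^2)^{1/2}$ and $J:=\im(\overline WD_xW)/Z$. Then $|D_xW|_a^2\ge|D_xZ|_a^2+|J|_a^2$, and therefore
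\begin{align*}
Z_t-\tfrac12\Tr(aD_x^2Z)&-(\re\lambda)\,b\cdot D_xZ\\
&\le-(\im\lambda)\,b\cdot J-\frac{|J|_a^2}{2Z}+r|h|Z+|F_1|\\
&\le\bigl(\tfrac12r^2(1-\xi^2)(B|x|+K)^2+rK(1+|x|)\bigr)Z+|F_1|.
\end{align*}
Let $Q_\xi'=Q_\xi^2+2\xi Q_\xi+1-\xi^2+\eps$ with $Q_\xi(0)=\eps$. For small $\eps>0$ these functions are bounded on $[0,r\sqrt\Lambda\,BT]$, uniformly in $\xi\in[0,1]$. The function $q(t):=rB\Lambda^{-1/2}Q_\xi(r\sqrt\Lambda\,Bt)$ satisfies
\[
q'=\Lambda q^2+2\xi rB\sqrt\Lambda\,q+r^2B^2(1-\xi^2+\eps).
\]
It follows that $M\exp(\frac12q|x|^2+Mt)$ is a supersolution of the inequality for $Z$, provided that $M$ is large. Here $M$ depends neither on $\lambda$ nor on the cut-off. The supersolution exceeds $Z$ at $t=0$ and for large $|x|$, and hence everywhere by the maximum principle.

Thus $W$ is locally bounded, uniformly in $|\lambda|=r$ and in the cut-off. By local $L^p$ estimates so is $D_xW$. Cauchy's inequalities give $\|w_n\|_R\le C_Rr^{-n}$.
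\end{proof}

\section{Isaacs equation}

We now turn to the Hamiltonian \eqref{isaacs}.

\begin{as}\label{as2}
\text{ }
\begin{itemize}
\item[{\bf B1)}] Conditions A1 and A2 hold.
\item[{\bf B2)}] The functions $i,h,f$ are continuous. They are locally Lipschitz in $(x,t)$, uniformly in $(\delta,\eta)$.
\item[{\bf B3)}] We have $|i|\le B|x|+K$, $|h|\le K(1+|x|)$ and $|f|\le Ke^{K|x|}$.
\end{itemize}
\end{as}

Condition B3 corresponds to the first of the two growth alternatives in \cite[Assumption 4]{Z}.

\begin{cor}\label{corI}
Under Assumption \ref{as2}, $\varrho(v,\bar v)\le\sqrt{\Lambda/\mu}\,BT/\tau$ for all $v,\bar v\in\mathcal X$. If this bound is less than one, the Picard iteration converges to a classical solution of \eqref{cauchy}--\eqref{isaacs}.
\end{cor}

\begin{proof}
A max-min of Lipschitz functions has the same Lipschitz constant, and $|p|\le|p|_a/\sqrt\mu$. So A3 holds with $B/\sqrt\mu$ in place of $B$.
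\end{proof}

Our main result is that for $a=I$ this bound is optimal, even with only one player.

\begin{thm}\label{lower}
Let $N\ge1$, $B,T>0$ and $0<\rho<BT/\tau$. There are smooth functions $c\ge0$ and $\psi$ of $(x_1,t)$, of Schwartz class in $x_1$ uniformly in $t$, with the following property. The function $\psi$ solves the problem
\begin{equation}\label{example}
u_t+\tfrac12\Delta u+Bx_1(u_{x_1}-\psi_{x_1})+c\,|u-\psi|=0,\qquad u(\cdot,T)=\psi(\cdot,T),
\end{equation}
while the Picard iterates $u_n:=\cT^n0$ of this problem satisfy
\[
\limsup_{n\to\infty}|u_n(0,0)-\psi(0,0)|^{1/n}>\rho.
\]
In particular, if $BT>\tau$, then $c$ and $\psi$ can be chosen so that the sequence $u_n(0,0)$ is unbounded.
\end{thm}

Equation \eqref{example} is of the form \eqref{isaacs}, with
\[
D=\{-1,1\},\quad i=(Bx_1,0,\dots,0),\quad h=\delta c,\quad f=-Bx_1\psi_{x_1}-\delta c\psi.
\]
It satisfies Assumption \ref{as2}, and $h$, $f$, $\beta$ are bounded.

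Until the last step of the proof we take $N=1$ and $B=1$, and we let time run forward. Let $P_t$ be the semigroup of $\frac12\partial_x^2$, and put $\mathcal KF(t):=\int_0^tP_{t-s}F(s)\,ds$. The errors $u_n-\psi$ will obey the recursion
\begin{equation}\label{w}
w_0=P_t\phi,\qquad w_{n+1}=\mathcal K\bigl(x\partial_xw_n+c|w_n|\bigr).
\end{equation}
We look for $\phi$ and $c$ such that $\sum_nw_n(0,T_0)^2=\infty$ at a time $T_0$ which exceeds $\tau$ by as little as we wish.

For $c=0$, the series $\sum_n\lambda^nw_n$ solves $v_t=\frac12v_{xx}+\lambda xv_x$. The kernel of this equation is given by Mehler's formula
\[
G_\lambda(t;x,y):=\frac{e^{S_\lambda(t;x,y)}}{\sqrt{2\pi V}},\qquad
S_\lambda:=-\frac{(y-e^{\lambda t}x)^2}{2V},\qquad V:=\int_0^te^{2\lambda s}ds.
\]
With $m:=(x+y)/2$ and $d:=(y-x)/2$, a direct computation gives
\begin{equation}\label{md}
S_\lambda=2md\,\lambda-m^2\lambda\tanh\frac{\lambda t}2-d^2\lambda\coth\frac{\lambda t}2.
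\end{equation}
Put
\[
\Psi(t;x,y):=\max_{|\lambda|=1}\re S_\lambda(t;x,y).
\]
This function is homogeneous of degree two in $(x,y)$. It is symmetric in $x$ and $y$, because \eqref{md} is unchanged when both $d$ and $\lambda$ change sign. Note that $\tau<5/4$.

\begin{lem}\label{kernel}
For $0<t\le5/4$ and $|\lambda|\le1$ we have $\gamma/t\le\re(1/V)\le1/|V|\le C/t$. Moreover,
\begin{equation}\label{psib}
\Psi(t;x,y)\le-\gamma(x-y)^2/t+Ct\min\{x^2,y^2\},
\end{equation}
and $\Psi(t;0,y)=-\omega(t)y^2$, where $\omega$ is nonincreasing and $\omega(t)\ge\gamma/t$.
\end{lem}

\begin{proof}
We have $V/t=(e^z-1)/z$ with $z=2\lambda t=z_1+\ii z_2$. For the first assertion it is enough, by compactness, to show that $\int_0^1e^{sz_1}\cos(sz_2)\,ds>0$ when $|z|\le5/2$ and $z_2\ge0$. This is obvious if $z_2\le\pi/2$. It also holds if $z_1\le0$, since the weight $e^{sz_1}$ is then nonincreasing and $z_2<\pi$. In the remaining case the integral has the sign of
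\[
z_2\sin z_2-z_1|\cos z_2|-z_1e^{-z_1}.
\]
The first term is concave on $[\pi/2,5/2]$, and its values at the endpoints show that it exceeds $1.49$. Treating $z_2\le2.1$ and $z_2\ge2.1$ separately, we get
\[
z_1|\cos z_2|\le\max\{1.95\cdot0.51,\ 1.36\cdot0.802\}<1.1.
\]
Since $z_1e^{-z_1}<0.37$, the sign is positive.

Writing $y-e^{\lambda t}x=y-x+O(t|x|)$, we obtain \eqref{psib} with $x^2$ in the last term. By symmetry it also holds with $y^2$. Finally,
\[
\omega(t)=\frac1{2t}\min_{|z|=2t}\re\frac z{e^z-1}.
\]
This minimum is positive, and it is nonincreasing in $t$ by the minimum principle for harmonic functions.
\end{proof}

The next lemma finds a route to the origin along which an error gains more than it loses.

\begin{lem}\label{chain}
Let $\tau<T_1\le5/4$. There are $k\ge1$, times $0=t_0<\dots<t_{k+1}\le T_1$, and points $y_0,\dots,y_k>0$, $y_{k+1}=0$, such that the numbers
\[
\Psi_{jl}:=\Psi(t_l-t_j;y_l,y_j),\qquad E_l:=\sum_{j=1}^l\Psi_{j-1,j},\qquad E:=E_{k+1}
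\]
have the following properties, where $E_0=0$.
\begin{enumerate}
\item[(a)] $E_l\ge E>0$ for $l\ge1$, and $E_j+\Psi_{jl}\le E_l-E$ for $l\ge j+2$.
\item[(b)] For $1\le l\le k$, the maximum defining $\Psi_{l-1,l}$ is attained only at two points $\lambda=e^{\pm\ii\vartheta_l}$, and $\vartheta_l/\pi$ is irrational.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a route with positive gain.} Put $t_*:=\arctan(\sqrt2)/\sqrt2$. For $0\le s\le t_*$ let $y(s):=\cos(\sqrt2s)$ and $v(s):=-y'(s)$. Then $0\le v\le2y$ and $y(t_*)^2=1/3$.

Take a uniform grid in $[0,t_*]$ with step $t$, and the corresponding points of the curve $y$. Write $\xi=\re\lambda$ for $|\lambda|=1$. For consecutive grid points, \eqref{md} gives
\[
\re S_\lambda=t\bigl(yv\xi-y^2(\xi^2-\tfrac12)-\tfrac12v^2\bigr)+O(t^2).
\]
Choose $\xi=v/(2y)$. We find that the sum of $\Psi$ over consecutive grid points is at least
\[
\int_0^{t_*}\Bigl(\frac{y^2}2-\frac{v^2}4\Bigr)ds+O(t)=\frac16+O(t).
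\]
For the last step, which leads to the origin at time $T_1$, choose $\lambda=1$. Since $T_1-t_*>\frac12\log3$,
\[
\Psi(T_1-t_*;0,y(t_*))\ge-\frac1{3(e^{2(T_1-t_*)}-1)}>-\frac16.
\]
We fix a grid so fine that the total of all these terms is positive.

\emph{Step 2: the maximizing frequencies.} Consider any two grid points, not necessarily consecutive, and now let $t\le t_*$ be their distance in time. Then $m,d>0$. The function $v/y$ is convex on $[0,t_*]$, with end values $0$ and $2$. Hence
\begin{equation}\label{dm}
\frac{2d}m\le\log\frac{m+d}{m-d}\le\int_{t_*-t}^{t_*}\frac{2s}{t_*}\,ds=2t-\frac{t^2}{t_*}.
\end{equation}
Put $\alpha_n:=(n\pi/t)^2$, so that $\alpha_n>21$. By the partial fraction expansions of $\tanh$ and $\coth$, on the unit circle $\re S_\lambda$ equals
\[
\varphi(\xi):=2md\,\xi-\frac{2d^2}t-\frac{4m^2}t\sum_{n\text{ odd}}r_n(\xi)-\frac{4d^2}t\sum_{n\text{ even}}r_n(\xi),
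\]
where $n\ge1$ and
\[
r_n(\xi):=\re\frac{\lambda^2}{\lambda^2+\alpha_n}=\frac12-\frac{\alpha_n^2-1}{2\bigl((\alpha_n-1)^2+4\alpha_n\xi^2\bigr)}.
\]
Each $r_n$ is even. It is strictly convex on $[-1,1]$, because $(\alpha_n-1)^2>12\alpha_n$. So $\varphi$ is strictly concave, and $\varphi'(0)=2md>0$. Moreover,
\[
r_n'(1)=\frac{4\alpha_n(\alpha_n-1)}{(\alpha_n+1)^3}\ge\frac4{\alpha_n}\Bigl(1-\frac4{\alpha_1}\Bigr).
\]
Using $\sum_{n\text{ odd}}n^{-2}=\pi^2/8$ and \eqref{dm}, we get
\[
\varphi'(1)\le m^2\Bigl(\frac{2d}m-2t+\frac{8t^3}{\pi^2}\Bigr)\le m^2t^2\Bigl(\frac{8t}{\pi^2}-\frac1{t_*}\Bigr)<0.
\]
Thus $\varphi$ has a unique maximizer, which lies in $(0,1)$.

This conclusion and that of Step 1 survive a small change of the positions of the grid points. For fixed $\xi$, the equation $\varphi'(\xi)=0$ is a nontrivial quadratic equation in $(m,d)$. So for almost every small change, and for all pairs of grid points, the maximizer is not the cosine of a rational multiple of $\pi$. We fix such a change.

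\emph{Step 3: a shortest route.} Given a nonempty set of grid points, list them in order of time and append the origin at time $T_1$. Call the set good if the sum of $\Psi$ over consecutive points of this list is positive. The whole grid is good by Step 1, and a single point is not, by Lemma \ref{kernel}.

Take a good set with as few points as possible, and shift time so that it starts at $0$. Then $E>0$, and (b) holds by Step 2. Deleting the first $l$ points, where $1\le l\le k$, gives a set which is not good. Hence $E-E_l\le0$. Deleting the points strictly between $j$ and $l$ gives in the same way $E_j+\Psi_{jl}+E-E_l\le0$.
\end{proof}

Let $\ell^2$ be the space of real square summable sequences $A=(A_n)_{n\ge0}$, with norm $\|\cdot\|$. We write $\hat A(\lambda):=\sum_nA_n\lambda^n$ and $|A|:=(|A_n|)_{n\ge0}$. For $A\ne0$ we define a symmetric probability measure on $\R/2\pi\mathbb Z$ by
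\[
\nu_A(d\theta):=\frac{|\hat A(e^{\ii\theta})|^2}{2\pi\|A\|^2}\,d\theta.
\]
The following lemma is the only place where the nonlinearity is needed.

\begin{lem}\label{harmonics}
Let $\vartheta/\pi$ be irrational. Suppose that $\nu_A$ converges weakly to $\frac12(\delta_\vartheta+\delta_{-\vartheta})$ along a sequence of nonzero vectors $A\in\ell^2$. Then $\nu_{|A|}$ converges weakly to a measure whose support is the whole circle.
\end{lem}

\begin{proof}
Normalize $\|A\|=1$ and put $A_n=0$ for $n<0$. Define
\[
z_n:=A_n+\ii\,\frac{A_{n-1}-A_n\cos\vartheta}{\sin\vartheta}.
\]
The sequences $(z_n)$ are bounded in $\ell^2$, and
\[
z_{n+1}-e^{\ii\vartheta}z_n=(1-\ii\cot\vartheta)(A_{n+1}-2A_n\cos\vartheta+A_{n-1}).
\]
The squared norm of the right side is a constant multiple of $\int(\cos\theta-\cos\vartheta)^2d\nu_A$, which tends to zero.

If $F$ is positively homogeneous of degree two on $\mathbb C$ and Lipschitz on the unit circle, then $|F(z)-F(z')|\le C(|z|+|z'|)|z-z'|$. Hence
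\[
\sum_nF(z_n)-\sum_nF(e^{\ii\vartheta}z_n)\to0.
\]
So every limit point of the measures $\sum_n|z_n|^2\delta_{\arg z_n}$ is invariant under the rotation by $\vartheta$. It is therefore a multiple of Lebesgue measure, and it equals $d\theta/\pi$ because $\sum_n(\re z_n)^2=1$. For every integer $l\ge0$ it follows that
\begin{align*}
\sum_n|A_n||A_{n+l}|&=\sum_n|\re z_n|\,|\re(e^{\ii l\vartheta}z_n)|+o(1)\\
&\to\frac1\pi\int_0^{2\pi}|\cos\theta|\,|\cos(\theta+l\vartheta)|\,d\theta.
\end{align*}
The sums on the left are the Fourier coefficients of $\nu_{|A|}$. We have
\[
|\cos\theta|=\sum_{j\in\mathbb Z}b_je^{2\ii j\theta},\qquad b_j=\frac{2(-1)^{j+1}}{\pi(4j^2-1)}\ne0.
\]
Consequently $\nu_{|A|}\to2\sum_jb_j^2\delta_{2j\vartheta}$, and the points $2j\vartheta$ are dense in the circle.
\end{proof}

We fix the objects given by Lemma \ref{chain} and put $T_0:=t_{k+1}$. Call a pair $(\phi,c)$ \emph{admissible} if both functions are smooth with compact support, $c\ge0$, and $c$ vanishes for $t\ge t_k$ and near each of the times $t_0,\dots,t_k$.

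For such a pair we collect the iterates \eqref{w} into the sequence $U:=(w_n)_{n\ge0}$. Let $\mathsf S$ be the right shift on $\ell^2$, and let $\mathbf e:=(1,0,0,\dots)$. Let $\bG(t;x,y)$ be the operator on $\ell^2$ which multiplies $\hat A(\lambda)$ by $G_\lambda(t;x,y)$. By Lemma \ref{kernel} this multiplier is analytic on the closed unit disc. Its Taylor coefficients are real, and
\[
\|\bG(t;x,y)\|\le Ct^{-1/2}e^{\Psi(t;x,y)}.
\]
By \eqref{psib}, for every $R_0$,
\begin{equation}\label{L1}
\sup_{x\in\R,\ 0<t\le T_0}\ \int_{|y|\le R_0}\|\bG(t;x,y)\|\,dy<\infty.
\end{equation}

If $F$ is continuous with compact support, then $v=\int G_\lambda(t;x,y)F(y)\,dy$ satisfies $v=P_tF+\lambda\mathcal K(x\partial_xv)$. So its $n$th Taylor coefficient is $(\mathcal Kx\partial_x)^nP_tF$. Unrolling \eqref{w}, we obtain, component by component,
\begin{multline}\label{duhamel}
U(x,t)=\int\bG(t;x,y)\,\mathbf e\,\phi(y)\,dy\\
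+\int_0^t\!\!\int\bG(t-s;x,y)\,\mathsf S|U(y,s)|\,c(y,s)\,dy\,ds.
\end{multline}
The first $n$ components of the right side involve only the first $n$ components of $U$. Applying \eqref{L1} and Gronwall's inequality to these components, and letting $n\to\infty$, we see that $U$ is a bounded $\ell^2$-valued function.

\begin{lem}\label{scale}
Let $(\phi^0,c^0)$ be admissible, and let $p\ge0$ be an integer. For all large $R$ there is an admissible pair $(\phi,c)$ such that, as $R\to\infty$,
\begin{enumerate}
\item[(i)] the derivatives of order at most $p$ of $\phi-\phi^0$ and $c-c^0$, multiplied by $(1+|x|)^p$, tend to zero uniformly;
\item[(ii)] $\|U(0,T_0)\|\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\eta>0$ with $(1+(p+3)(k+1))\eta\le E/2$. Put $\eps:=e^{-\eta R^2}$ and $\kappa:=\eps^{p+3}$. Then
\begin{equation}\label{kappa}
\eps\kappa^{k+1}\ge e^{-ER^2/2}.
\end{equation}
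Let $I_j:=[Ry_j-\eps,Ry_j+\eps]$, and define
\[
Q_0:=I_0\times\{0\},\qquad Q_j:=I_j\times[t_j-\eps,t_j]\quad(1\le j\le k),\qquad Q_{k+1}:=\{(0,T_0)\}.
\]
Add to $\phi^0$ a bump supported in $I_0$. Add to $c^0$ one bump supported in the interior of each $Q_j$, $1\le j\le k$. Each bump is a rescaled copy of a fixed smooth nonnegative profile and has integral $\kappa$. The new pair is admissible and satisfies (i).

We call the bump on $Q_j$ the $j$th source. Let $\phi^0$ and $c^0$ vanish for $|x|>R_0$. For large $R$, the function $c^0$ also vanishes on all the time intervals $[t_j-\eps,t_j]$. We write $X\lesssim Y$ when $X\le e^{o(R^2)}Y$.

\emph{Step 1: the main term.} Put $\bG_l:=\bG(t_l-t_{l-1};Ry_l,Ry_{l-1})$ and
\[
A^1:=\kappa\,\bG_1\mathbf e,\qquad A^l:=\kappa\,\bG_l\mathsf S|A^{l-1}|\quad(2\le l\le k+1),\qquad M_l:=\kappa^le^{E_lR^2}.
\]
We claim that
\begin{equation}\label{size}
M_l\lesssim\|A^l\|\lesssim M_l.
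\end{equation}
On the unit circle, the modulus of the multiplier of $\bG_l$ is comparable to
\[
\exp\bigl(R^2\re S_\lambda(t_l-t_{l-1};y_l,y_{l-1})\bigr).
\]
Suppose that $A$ depends on $R$ and that $\nu_A$ converges to a measure of full support. Then every neighbourhood of a maximum point of this exponent has $\nu_A$-measure bounded away from zero. By Parseval's identity,
\[
\log\bigl(\|\bG_lA\|/\|A\|\bigr)=\Psi_{l-1,l}R^2+o(R^2),
\]
and $\nu_{\bG_lA}$ concentrates at the maximum points. If $l\le k$, then Lemma \ref{chain}(b) shows that $\nu_{\bG_lA}\to\frac12(\delta_{\vartheta_l}+\delta_{-\vartheta_l})$. By Lemma \ref{harmonics}, the vector $\mathsf S|\bG_lA|$ then satisfies the same hypothesis as $A$. Since $\nu_{\mathbf e}$ is uniform, \eqref{size} follows by induction.

\emph{Step 2: the remaining terms.} We prove by induction on $l=1,\dots,k+1$ that
\begin{equation}\label{induction}
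\sup_{Q_l}\|U-A^l\|\lesssim\eps M_l.
\end{equation}
Assume this for smaller indices, and put $M_0:=1$. Then for $j<l$ the $j$th source enters \eqref{duhamel} with total norm $\lesssim\kappa M_j\le e^{E_jR^2}$. For $(y,s)\in Q_j$ and $(x,t)\in Q_l$ we have, uniformly in $|\lambda|=1$,
\begin{equation}\label{frozen}
G_\lambda(t-s;x,y)=G_\lambda(t_l-t_j;Ry_l,Ry_j)\bigl(1+O(\eps R^2)\bigr).
\end{equation}
We split the right side of \eqref{duhamel} on $Q_l$ into four parts.

First, consider the source $l-1$. The map $A\mapsto|A|$ is $1$-Lipschitz on $\ell^2$. By \eqref{frozen} and the induction hypothesis, this source contributes $A^l$ with an error $\lesssim\eps M_l$.

Second, by \eqref{frozen}, Lemma \ref{chain}(a) and \eqref{kappa}, a source $j\le l-2$ contributes a vector of norm
\[
\lesssim e^{(E_j+\Psi_{jl})R^2}\le e^{(E_l-E)R^2}\le\eps M_l.
\]

Third, we estimate the terms containing $\phi^0$ and $c^0$. Put $l':=\min\{l,k\}$. These terms involve $U$ only on the set
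\[
O:=[-R_0,R_0]\times[0,t_{l'}-\eps],
\]
and only the sources $j<l'$ influence $U$ there. Let $|x|\le R_0$, $y\in I_j$ and $0<t\le T_0-t_j$. Lemma \ref{kernel} gives
\[
\Psi(t;x,y)\le-\omega(t)y^2+CR/t.
\]
Since $\omega(t)\ge\gamma/t$, a vanishing fraction of the first term absorbs both $CR/t$ and the factor $t^{-1/2}$ in the bound for $\|\bG\|$. As $\omega$ is nonincreasing, we get, uniformly in $t$,
\[
\|\bG(t;x,y)\|\lesssim e^{-\omega(T_0-t_j)y_j^2R^2}=e^{\Psi_{j,k+1}R^2}.
\]
For $j<k$, Lemma \ref{chain}(a) gives $E_j+\Psi_{j,k+1}\le0$. So these sources contribute $\lesssim1$ on $O$. By \eqref{L1} and Gronwall's inequality, $\sup_O\|U\|\lesssim1$. Using \eqref{L1} once more, the terms containing $\phi^0$ and $c^0$ have norm $\lesssim1$ on $Q_l$. Finally, $1\le e^{(E_l-E)R^2}\le\eps M_l$.

Fourth, if $l\le k$, the source $l$ acts on $Q_l$ itself. It does so for a time at most $\eps$, and $c\le1$ there. By \eqref{psib} its contribution has norm at most
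\[
C\eps e^{C\eps R^2}\sup_{Q_l}\|U\|\le C\eps\Bigl(\|A^l\|+\sup_{Q_l}\|U-A^l\|\Bigr).
\]
The last supremum is finite, so it can be absorbed by the left side of \eqref{induction}.

Later sources do not influence $Q_l$, and \eqref{induction} is proved. Taking $l=k+1$ and using \eqref{size} and \eqref{kappa}, we obtain
\[
e^{ER^2/2}\le M_{k+1}\lesssim\|U(0,T_0)\|.
\]
This gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $T_1\in(\tau,5/4]$ with $BT/T_1>\rho$, and let $T_0\le T_1$ be as above.

Consider pairs $(\phi,c)$ in a bounded subset of $C_b^1\times C_b$. Induction in \eqref{w} shows that $|w_n|+|\partial_xw_n|\le C_n(1+|x|)^n$. It also shows that each $w_n(0,T_0)$ is a Lipschitz function of $(\phi,c)$ on such a set.

Starting from $(0,0)$, apply Lemma \ref{scale} successively with $p=1,2,\dots$. At stage $p$ take $R$ so large that the quantities in (i) are at most $2^{-p}$ and that, for some $n_p$,
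\[
\sum_{n\le n_p}w_n(0,T_0)^2>p.
\]
By continuity, we may also require that the finitely many strict inequalities obtained at earlier stages remain true. The pairs converge to a smooth pair $(\phi,c)$, of Schwartz class in $x$ uniformly in $t$, with $c\ge0$. For this pair $\sum_nw_n(0,T_0)^2=\infty$, and therefore
\[
\limsup_{n\to\infty}|w_n(0,T_0)|^{1/n}\ge1.
\]

It remains to rescale. Put $\alpha:=T_0/T$ and $r:=B/\alpha=BT/T_0$, so that $r>\rho$. For $x\in\R^N$ define
\[
\tilde w_n(x,t):=r^nw_n\bigl(\sqrt\alpha\,x_1,\alpha(T-t)\bigr),\qquad
\tilde c(x,t):=B\,c\bigl(\sqrt\alpha\,x_1,\alpha(T-t)\bigr).
\]
Then $\psi:=-\tilde w_0$ satisfies $\psi_t+\frac12\Delta\psi=0$, so it solves \eqref{example} with $\tilde c$ in place of $c$. Moreover,
\[
\partial_t\tilde w_{n+1}+\tfrac12\Delta\tilde w_{n+1}+Bx_1\partial_{x_1}\tilde w_n+\tilde c\,|\tilde w_n|=0,\qquad\tilde w_{n+1}(\cdot,T)=0.
\]
Hence $\cT^n0=\psi+\tilde w_n$ for all $n\ge0$, and $\limsup_n|\tilde w_n(0,0)|^{1/n}\ge r>\rho$. If $BT>\tau$, we may take $\rho=1$.
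\end{proof}

The function $\psi$ belongs to $\mathcal X$ and is a fixed point of $\cT$, so Theorem \ref{lower} says that $\varrho(0,\psi)>\rho$. Together with Corollary \ref{corI}, this shows that the supremum of $\varrho$ over all Isaacs equations satisfying Assumption \ref{as2} with $a=I$ and given $B,T$ is exactly $BT/\tau$.

\end{document}
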